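# How Many Network Changes Can Acceleration Survive? Tight Bounds for Oblivious Gossip Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

ADOM (Kovalev et al., 2021a) solves smooth, strongly convex decentralized problems in $O(\chi S)$ rounds on arbitrarily changing networks. Here $S=\sqrt\kappa\log\frac1\varepsilon$, and $\chi$ and $\kappa$ are the condition numbers of the network and of the functions. The earlier method DNM needs only $O(\sqrt\chi S)$ rounds, but requires the network to change very rarely. We determine, up to constant factors, what lies between these guarantees for *oblivious* methods, which combine oracle calls and gossip multiplications with coefficients fixed in advance.

For periodic methods with finite memory, such as ADOM and DNM, there is a threshold at a frequency of changes of order $1/(\sqrt{\chi\kappa}\log\chi)$. Below it, the static rate is attainable. Above it, no such method has a better asymptotic rate than ADOM. For general oblivious methods with unrestricted message length, the optimal number of rounds under $M\ge2$ changes is $\Theta(\min\{\chi S,\sqrt\chi(S+M\log\chi)\})$. We assume $\chi\ge4$, $\kappa\ge25$ and $\varepsilon\le1/(4\kappa^2)$.

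## 1. Introduction

Consider $n$ nodes that cooperate to solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x).\tag{1}$$

Only node $i$ has access to $f_i$, which is $L$-smooth and $\mu$-strongly convex. Set $\kappa=L/\mu$ and $S=\sqrt\kappa\log\frac1\varepsilon$. In round $k$ the nodes exchange vectors through a gossip matrix $W(k)$, whose positive eigenvalues lie in $[1/\chi,1]$.

### 1.1 Static and time-varying networks

On a static network, the optimal number of rounds is $\Theta(\sqrt\chi S)$ (Scaman et al., 2017). Under arbitrary changes, ADOM needs $O(\chi S)$ rounds, and Kovalev et al. (2021b) proved a matching lower bound. This bound persists when only a few edges change at a time (Metelev et al., 2023a,b). These constructions change the network in every round.

### 1.2 Networks that change rarely

The Distributed Nesterov Method (DNM) of Rogozin et al. (2019) keeps the static rate if changes occur in a fraction $O(1/(\sqrt{\chi\kappa}\log(\chi\kappa)))$ of the rounds. Kovalev et al. (2021a) motivate ADOM by the severity of this condition, and show experimentally that DNM can diverge without it.

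Neither method needs to know when the changes happen. It is therefore natural to look for a method of the same kind that is faster than ADOM and tolerates more changes than DNM. We determine when such a method exists.

## 2. Summary of Contributions

### 2.1 A threshold for periodic methods

A periodic method repeats a fixed finite list of instructions on finitely many vectors (Section 4.1). If changes may occur with frequency $6400/(\sqrt{\chi\kappa}\log\chi)$, every such method has asymptotic rate $O(1/(\chi\sqrt\kappa))$, which is the rate of ADOM (Theorem 2). At a frequency smaller by a constant factor, a block version of ADOM attains the static rate (Theorem 3).

Within this class, the assumption of DNM is thus necessary, up to replacing $\log(\chi\kappa)$ by $\log\chi$. It is necessary even for an intermediate network factor such as $\chi^{0.99}$.

### 2.2 The complexity of oblivious methods

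Without periodicity, the optimal number of rounds under $M\ge2$ changes is

$$\Theta\big(\min\{\chi S,\ \sqrt\chi\,(S+M\log\chi)\}\big)$$

(Theorems 1 and 4). Each change costs order $\sqrt\chi\log\chi$ rounds, independently of $\kappa$, until ADOM becomes optimal. The upper bound uses a pipelined method whose messages contain $O(S)$ vectors.

**Table 1.** Frequencies of network changes, up to constant factors.

| Methods | Static rate is attained up to | ADOM is optimal from |
|---|---|---|
| DNM (Rogozin et al., 2019) | $1/(\sqrt{\chi\kappa}\log(\chi\kappa))$ | n/a |
| All first-order methods (Kovalev et al., 2021b) | n/a | $1$ |
| **Periodic (this paper)** | $1/(\sqrt{\chi\kappa}\log\chi)$ | $1/(\sqrt{\chi\kappa}\log\chi)$ |
| **Oblivious (this paper)** | $1/(\sqrt\chi\log\chi)$ | $1/(\sqrt\chi\log\chi)$ |

### 2.3 The restrictions are needed

The pipelined method shows that periodicity cannot be dropped from Theorem 2. Obliviousness cannot be dropped from Theorem 1 either. On weighted Laplacians, nodes that keep a variable for each link can finish in $O(\sqrt\chi S+\sqrt{\chi MS})$ rounds, again with long messages (Theorem 5).

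### 2.4 Comparison to earlier work

The lower bounds of Section 1.1 limit the speed at which information travels. They cover a larger class of algorithms than ours. Our hard networks are complete graphs, and the obstruction is instability: a fast method must react violently to a few exceptional rounds.

WAVE (Dvinskikh et al., 2026) has network factor $\sqrt\chi+\chi/t$ when changes are at least $t$ rounds apart and are detected. We assume neither spacing nor detection. Pasechnyuk-Vilensky and Takáč (2026) study the first-order sensitivity of Chebyshev recurrences to a varying matrix. We use sensitivities of all orders, for arbitrary oblivious methods.

Our use of characteristic roots follows Arjevani et al. (2016). Restricting a multilinear function to the diagonal and applying approximation theory is in the spirit of Nisan and Szegedy (1994).

## 3. Problem Formulation and ADOM

Throughout, $\chi\ge4$, $\kappa\ge25$ and $0<\varepsilon\le1/(4\kappa^2)$. Constants are not optimized.

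### 3.1 Primal and dual problems

For $x\in(\mathbb R^d)^n$, let $F(x)=\sum_if_i(x_i)$. Let $\mathcal L$ be the subspace where all $x_i$ agree, and let $P$ be the orthogonal projector onto $\mathcal L^\perp$. Write $x^*$ for the minimizer of $F$ on $\mathcal L$ and $x^\circ$ for its unconstrained minimizer. We call $x$ *$\varepsilon$-accurate* if

$$\|x-x^*\|\le\varepsilon R,\qquad R=\|x^\circ\|+\|x^*\|.$$

The conjugate $F^*$ is $\frac1\mu$-smooth and $\frac1L$-strongly convex. Its minimizer on $\mathcal L^\perp$ is $z^*=\nabla F(x^*)$. Put $\Phi(z)=F^*(z)-F^*(z^*)$, so that $\Phi(0)=F(x^*)-F(x^\circ)$. For $z,w\in\mathcal L^\perp$, smoothness and convexity give

$$\|z^*\|\le LR,\qquad \Phi(0)\le\tfrac L2R^2,\tag{2}$$

$$\|\nabla F^*(z)-x^*\|^2\le\tfrac2\mu\Phi(z),\qquad \Phi(z+w)\le2\Phi(z)+\tfrac1\mu\|w\|^2.\tag{3}$$

### 3.2 ADOM

We identify an $n\times n$ matrix with its Kronecker product with $I_d$. Given $0<\lambda_-<\lambda_+$, set $\tau=\lambda_-/(7\lambda_+\sqrt\kappa)$ and $\eta=2L\tau$. One step of ADOM with matrix $W$ is

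$$\begin{aligned}
z_g&=\tau z+(1-\tau)z_f,& g&=\nabla F^*(z_g),& \Delta&=W(m-\eta g)/\lambda_+,\\
m^+&=m-\eta g-\Delta,& z^+&=z+\tau(z_g-z)+\Delta,& z_f^+&=z_g-\mu Wg/\lambda_+.
\end{aligned}$$

We use Lemma 4 of Kovalev et al. (2021a). If $z,z_f\in\mathcal L^\perp$ and $W$ is symmetric with $\lambda_-P\preceq W\preceq\lambda_+P$, then

$$\Psi^+\le(1-\tau)\Psi,\qquad \Psi=\|z+Pm-z^*\|^2+4L(1-\tau)\Phi(z_f)+6\|Pm\|^2.\tag{4}$$

Start from zero and output $x=\nabla F^*(z_f)$. By (2) and (3),

$$\Psi^0\le3L^2R^2,\qquad \|x-x^*\|^2\le\frac{2\Psi}{3\mu L}.\tag{5}$$

## 4. Oblivious Communication

A *network* is a sequence of symmetric matrices with $P/\chi\preceq W(k)\preceq P$. The graph of round $k$ is the support of $W(k)$. Round $k\ge2$ is a *change* if $W(k)\ne W(k-1)$. A network is *$\rho$-sparse* if, for every $k$, its first $k$ rounds contain at most $\rho k$ changes.

### 4.1 Two classes of methods

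An **oblivious method** is a fixed list of instructions acting on registers in $(\mathbb R^d)^n$, all initially zero. An instruction does one of the following:

1. It stores a linear combination of registers, with scalar coefficients.
2. It applies $\nabla F$, $\nabla F^*$ or a proximal map of $F$ to a register.
3. It performs the next communication round $k$, multiplying any number of registers by $W(k)$ in parallel.

One register holds the output. The list may depend on $L,\mu,\chi,\varepsilon$ and on the allowed number or frequency of changes. It does not depend on $n$, the functions or the network.

An oblivious method is **periodic** if it has finitely many registers and, after a finite initialization, repeats one finite list containing $p\ge1$ rounds. The period and the number of registers may depend arbitrarily on the parameters above. Examples are ADOM, DNM, ADOM+ (Kovalev et al., 2021b) and the Chebyshev-based MSDA (Scaman et al., 2017).

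A periodic method has **rate $\gamma>0$ at frequency $\rho$** if for every problem (1) there is a constant $K$ with the following property. On every $\rho$-sparse network, whenever a period ends after $N$ rounds, the output satisfies $\|x-x^*\|\le Ke^{-\gamma N}$.

By (4) and (5), ADOM has rate $1/(14\chi\sqrt\kappa)$ at every frequency, and it is $\varepsilon$-accurate after $O(\chi S)$ rounds.

### 4.2 The hard problems

Let $d=1$. A fraction $c$ of the nodes are *stiff*, with $f_i(x)=\frac L2(x-1)^2$. The others are *soft*, with $f_i(x)=\frac\mu2x^2$. Then $R\le2\sqrt n$, and the solution is

$$x_*(c)=\frac{\kappa c}{1+(\kappa-1)c}.$$

This function has a pole at $c_0=-1/(\kappa-1)$. All oracles are affine, which has two consequences for an oblivious method.

**(F1)** Every register is an affine function of each $W(k)$ when the other matrices are fixed.

**(F2)** If $W(k)=\lambda P$ for all $k$, then every register has one value on stiff nodes and one on soft nodes. Both are polynomials in $\lambda$ and $\lambda c$.

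Indeed, $\lambda P$ maps the pair of values $(u_1,u_2)$ to $\big((\lambda-\lambda c)(u_1-u_2),\,-\lambda c(u_1-u_2)\big)$.

## 5. Lower Bounds

### 5.1 Design of the argument

We evaluate the method on fictitious networks with small complex weights. Two lemmas bound the result in opposite directions. Let $\Omega=[1/\chi,1/2]^2$.

**Lemma 1.** *Let $G:(\mathbb C^2)^T\to\mathbb C$ be affine in each of its $T$ arguments, and let $r\ge0$ be an integer. Suppose $|G|\le1$ whenever all arguments lie in $\Omega$ and all but at most $r$ of them coincide. Then for every $v\in\mathbb C^2$ with $\|v\|_\infty\le3/\chi$,*

$$|G(v,\dots,v)|\le e^{64T/\chi}+\chi^{-r/2}e^{80T/\sqrt\chi}.$$

**Lemma 2.** *Let $a,h\ge0$, and let $\varphi(\lambda,c)$ be plurisubharmonic on $\mathbb C^2$. Suppose that $\varphi-a\log(1+|c|)$ is bounded above on every set where $\lambda$ and $\lambda c$ are bounded. Suppose also that*

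$$\varphi(1/\chi,c)\le-h\quad\text{for all }c\in[0,1],\qquad \varphi(1/\chi,c_0)\ge0.$$

*Then $\varphi(\lambda,c)\ge h\sqrt\kappa/4-a$ for some $|\lambda|=e/\chi$ and $c\in[0,1]$.*

We apply Lemma 2 to two kinds of functions. One is the logarithm of the modulus of a polynomial. The other is the logarithm of the largest root modulus of a monic polynomial with coefficients in $\mathbb C[\lambda,c]$. The latter is plurisubharmonic by Vesentini's theorem, applied to the companion matrix: the logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Ransford, 1995, §6.4).

The lemmas are used as follows.

- Lemma 2 says that a method that converges quickly on static networks grows $\sqrt\kappa$ times as quickly on some fictitious network.
- Lemma 1 says that a method that tolerates enough exceptional rounds cannot grow that quickly.
- For a periodic method, the fictitious network is needed only during a final fraction $O(1/\sqrt\kappa)$ of the run. This reduces the required number of changes by a factor of order $\sqrt\kappa$.

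### 5.2 Main theorems

**Theorem 1.** *Let $M\ge2$. Suppose an oblivious method with $N$ rounds is $\varepsilon$-accurate for every problem (1) and every network with at most $M$ changes. Then*

$$N\ge\frac1{640}\min\big\{\chi S,\ \sqrt\chi\,(S+M\log\chi)\big\}.$$

**Theorem 2.** *Suppose a periodic method has rate $\gamma$ at frequency $\rho>0$. Then $\gamma\le800/\sqrt{\chi\kappa}$. Moreover,*

$$\rho\ge\frac{6400}{\sqrt{\chi\kappa}\,\log\chi}\quad\Longrightarrow\quad\gamma\le\frac{640}{\chi\sqrt\kappa}.$$

Both proofs use only one-dimensional quadratics and weighted Laplacians. All proofs are in the appendix.

### 5.3 Unweighted graphs

The hard networks vary their weights, but this can be turned into a change of topology. Let $W$ be a Laplacian with rational weights $w_{ij}$ and $P/\chi\preceq W\preceq P$. Replace each node by a clique of $q$ copies, where $q$ is a common denominator of all weights in the run. Join cliques $i$ and $j$ by a $qw_{ij}$-regular bipartite graph.

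The new Laplacian acts as $qW$ on vectors that are constant on cliques, and its other eigenvalues lie in $[q,3q]$. After division by $3q$, it is admissible with parameter $3\chi$ and simulates $W/3$. By continuity, rational weights suffice in the proof of Theorem 1. Its bound therefore also holds for unweighted Laplacians with a common normalization and parameter $3\chi$.

## 6. Matching Algorithms

### 6.1 A gossip block

Let $\ell=\lceil4\sqrt\chi\rceil$. Given $u$, set $y=u$ and $s=0$. In each of the next $\ell$ rounds, perform

$$y\leftarrow y-W(k)(s+y),\qquad\text{then}\qquad s\leftarrow s+y.\tag{6}$$

Return $Cu=u-s/\ell$. For fixed $W$, this is the primal-dual iteration of Chambolle and Pock (2011) for the consensus constraint.

**Lemma 3.** *The map $C$ is linear and satisfies $C=PC=CP$. If the matrix changes $j$ times inside the block, then $\|P-C\|\le\chi^{j/2}/4$. If $j=0$, then $C$ is symmetric.*

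**Block ADOM** is ADOM with $\lambda_-=3/4$, $\lambda_+=5/4$, and $W$ replaced by the map $C$ of the next block. It is periodic and sends two vectors per round.

### 6.2 A pipelined method

The next method stores the whole trajectory of Nesterov's method and keeps recomputing all of it. A corrupted iterate is then repaired at the speed of consensus. Recomputing a stored history is a classical device in self-stabilization (Awerbuch and Varghese, 1991).

Let $J=\lceil2\sqrt\kappa\log(2\kappa/\varepsilon)\rceil\le4S$ and $b=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

> **Pipelined method.** Set $z_{-1}=z_0=\dots=z_J=0$. In each *sweep*, take the map $C$ of the next block. Simultaneously for $j=0,\dots,J-1$, compute
> $$u_j=z_j+b(z_j-z_{j-1}),\qquad z_{j+1}\leftarrow z_{j+1}+C\big(u_j-\mu\nabla F^*(u_j)-z_{j+1}\big).$$
> After the last sweep, output $\nabla F^*(z_J)$.

**Lemma 4.** *Suppose sweep $t$ uses a linear map $C_t=PC_t=C_tP$ with $\|P-C_t\|\le\delta_t$, where $\delta_t\ge1/4$. If $\prod_t2\delta_t\le2^{-5J}$, then the output is $\varepsilon$-accurate.*

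### 6.3 Convergence theorems

**Theorem 3.** *If a block ends after $N$ rounds containing $M$ changes, then Block ADOM satisfies*

$$\|x-x^*\|\le\sqrt{2\kappa}\;\chi^{2M}\exp\Big(-\frac N{110\sqrt{\chi\kappa}}\Big)R.$$

*In particular, it has rate $1/(220\sqrt{\chi\kappa})$ at every frequency $\rho\le1/(440\sqrt{\chi\kappa}\log\chi)$.*

**Theorem 4.** *Given a bound $M$ on the number of changes, the pipelined method is $\varepsilon$-accurate after $O(\sqrt\chi(S+M\log\chi))$ rounds. It is oblivious and sends $J$ vectors per round. The better of this method and ADOM therefore matches Theorem 1.*

**Theorem 5.** *Suppose every $W(k)$ is a weighted Laplacian, and each node knows its current neighbors and the weights of its links. Given a bound $M\ge1$ on the number of changes, a non-oblivious version of the pipelined method is $\varepsilon$-accurate after $O(\sqrt\chi S+\sqrt{\chi MS})$ rounds. It sends $J$ vectors per link in each direction and round, and does not need to be told when changes occur.*

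For example, when $M\approx\sqrt\chi S$, oblivious methods need $\Omega(\chi S)$ rounds, while Theorem 5 gives $O(\chi^{3/4}S)$.

Theorem 2 is asymptotic in $N$. We do not know the threshold for oblivious methods that have bounded memory but are not periodic.

# Appendix

## A. Proof of Lemma 1

The sides of $\Omega$ have length at least $1/4$. So an affine function bounded by $1$ on $\Omega$ has partial derivatives of modulus at most $8$.

Put $v_0=(1/\chi,1/\chi)$ and $u=v-v_0$, so that $\|u\|_\infty\le4/\chi$. Let $H(w)=G(w,\dots,w)$, and let $\partial$ denote differentiation in direction $u$.

Since $G$ is affine in each argument, $\partial^jH/j!$ is a sum of $\binom Tj$ terms. Each term differentiates $j$ distinct arguments once. Let $w\in\Omega$ and $j\le r$. With the other arguments fixed at $w$, the function $G$ is bounded by $1$ as these $j$ arguments range over $\Omega$. Each differentiation multiplies this bound by at most $8\|u\|_1\le64/\chi$. Hence

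$$\frac{|\partial^jH(w)|}{j!}\le\frac{(64T/\chi)^j}{j!}\qquad(w\in\Omega,\ j\le r).\tag{7}$$

Bernstein's lemma states that a polynomial of degree at most $T$, bounded by $1$ on $[-1,1]$, has modulus at most $e^{Tt}$ at $z\in\mathbb C$, where $t\ge0$ and $2\cosh t=|z-1|+|z+1|$. In particular, $t\le\sqrt{2|z+1|}$.

Rescale $[1/\chi,1/2]$ to $[-1,1]$. On the segment from $v_0$ to $v$, each coordinate is then within $32/\chi$ of $-1$, so $t\le8/\sqrt\chi$. Apply Bernstein's lemma in each coordinate in turn. This shows that (7) with $j=r$ holds on the segment with an extra factor $e^{16T/\sqrt\chi}$.

Taylor's formula at $v_0$ now gives

$$|H(v)|\le\sum_{j<r}\frac{(64T/\chi)^j}{j!}+\frac{(64T/\chi)^r}{r!}e^{16T/\sqrt\chi}.$$

Finally, $(64T/\chi)^r/r!=\chi^{-r/2}(64T/\sqrt\chi)^r/r!\le\chi^{-r/2}e^{64T/\sqrt\chi}$. ∎

## B. Proof of Lemma 2

The map $c(w)=(2-w-1/w)/4$ sends the unit circle onto $[0,1]$. Also $c(e^\omega)=c_0$, where $\sinh(\omega/2)=1/\sqrt{\kappa-1}$. Since $\omega\le2/\sqrt{\kappa-1}$ and $\kappa\ge25$, we have $1/\omega-1\ge\sqrt\kappa/4$.

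The function $w\mapsto\varphi(1/\chi,c(w))$ is subharmonic on $\mathbb C\setminus\{0\}$. Let $Q$ be its maximum on $|w|=e$, attained at $w_1$. The three-circles theorem gives $0\le-(1-\omega)h+\omega Q$. Hence $Q\ge h\sqrt\kappa/4$.

Now consider the subharmonic function

$$\psi(w)=\varphi\Big(\frac{w_1}{\chi w},c(w)\Big)-a\log|w|.$$

On $|w|\ge1$, both $\lambda=w_1/(\chi w)$ and $\lambda c(w)$ are bounded, and $1+|c(w)|\le2|w|$. So $\psi$ is bounded above there, and the maximum principle applies to the exterior of the unit disc. Therefore

$$\max_{|w|=1}\psi(w)\ge\psi(w_1)=Q-a.$$

On the unit circle, $|\lambda|=e/\chi$ and $c(w)\in[0,1]$. ∎

## C. Proof of Theorem 1

Run the method on the problems of Section 4.2 with $W(k)=\lambda_kP$. Let $\bar x$ be the average output over the nodes, and define the polynomial

$$E(\lambda_1,\dots,\lambda_N;c)=\kappa c-\big(1+(\kappa-1)c\big)\bar x.$$

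By (F1), it is affine in each $\lambda_k$.

Put $r=\lfloor M/2\rfloor$. A sequence in $[1/\chi,1/2]$ that is constant outside $r$ rounds has at most $M$ changes. For such a sequence, $|\bar x-x_*(c)|\le2\varepsilon$, and so

$$|E|\le2\kappa\varepsilon\le\sqrt\varepsilon.\tag{8}$$

This holds for rational $c\in(0,1)$, and by continuity for all $c\in[0,1]$.

Let $\varphi(\lambda,c)=\log|E(\lambda,\dots,\lambda;c)|$. By (F2), each monomial $\lambda^ic^j$ of this polynomial has $j\le i+2$. At $c=c_0$ its modulus is $\kappa/(\kappa-1)>1$. Lemma 2 thus applies with $a=2$ and $h=\frac12\log\frac1\varepsilon$. It gives $|\lambda|=e/\chi$ and $c\in[0,1]$ with $\varphi(\lambda,c)\ge S/8-2$.

Fix this $c$. By (8), Lemma 1 applies to $E/\sqrt\varepsilon$, viewed as independent of the second coordinate of each argument. Hence

$$e^{S/8}\le2e^2\sqrt\varepsilon\,\max\big\{e^{64N/\chi},\ \chi^{-r/2}e^{80N/\sqrt\chi}\big\}.$$

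Since $\sqrt\varepsilon\le1/50$, the prefactor is less than $1$. So either $N\ge\chi S/512$ or $N\ge\sqrt\chi(S+4r\log\chi)/640$. For $M\ge2$ we have $4r\ge M$. ∎

## D. Proof of Theorem 2

Consider the problems of Section 4.2 on the static network $\lambda P$. Collect the register values at a stiff node, those at a soft node, and the constant $1$ into a vector of dimension $\nu$.

One period multiplies this vector by a matrix $A(\lambda,c)$. By (F2), its entries are polynomials in $\lambda$ and $\lambda c$. Let $X(\lambda,c)$ be the vector after initialization, which is also polynomial. The output at a stiff node after $m$ periods is $y_m=o^\top A^mX$, for a fixed vector $o$.

**Step 1: an irreducible family of eigenvalues.** Define

$$Y(\zeta)=\sum_{m\ge0}y_m\zeta^{-m-1}=o^\top(\zeta I-A)^{-1}X.$$

Write $(\zeta-1)Y=U/V$ with coprime $U,V\in\mathbb C[\lambda,c,\zeta]$. Here $V$ divides $\det(\zeta I-A)$, and we take it monic in $\zeta$.

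There is a nonempty Zariski-open set $O\subset\mathbb C^2$ over which $U$ and $V$ have no common root and $A$ has the maximal number of distinct eigenvalues. It is obtained by removing the zeros of the resultant of $U$ and $V$, and of the discriminant of the squarefree part of $\det(\zeta I-A)$.

Let $(\lambda,c)\in O$ with $\lambda\in[1/\chi,1]$ and rational $c\in(0,1)$. By assumption, $y_m-x_*(c)=O(e^{-\gamma pm})$. So $(\zeta-1)Y$ is holomorphic for $|\zeta|>e^{-\gamma p}$ and equals $x_*(c)$ at $\zeta=1$. Such pairs are dense in $[1/\chi,1]\times[0,1]$, which has two consequences:

- On this whole rectangle, every root of $V$ has modulus at most $e^{-\gamma p}$.
- The polynomial identity $(1+(\kappa-1)c)\,U(\lambda,c,1)=\kappa c\,V(\lambda,c,1)$ holds.

The identity gives $V(1/\chi,c_0,1)=0$. Choose an irreducible factor $D$ of $V$, monic in $\zeta$, that vanishes at this point. Define

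$$\varphi(\lambda,c)=\frac1p\log\max\{|\zeta|:D(\lambda,c,\zeta)=0\},\qquad h=-\max_{c\in[0,1]}\varphi(1/\chi,c).$$

Then $h\ge\gamma$ and $\varphi(1/\chi,c_0)\ge0$. The roots of $D$ are eigenvalues of $A$, so the growth condition of Lemma 2 holds with $a=0$.

The number $h$ is finite, since otherwise Lemma 2 would make $\varphi$ unbounded above on a compact set. Thus $\varphi=-h$ at some point with $\lambda=1/\chi$ and $c\in[0,1]$. By Lemma 2, $\varphi\ge h\sqrt\kappa/4$ at some point with $|\lambda|=e/\chi$ and $c\in[0,1]$.

Call $(\lambda_1,c_1,\lambda_2,c_2)$ *admissible* if both pairs lie in $O$ and

$$\lambda_1\in(1/\chi,1),\qquad |\lambda_2|<3/\chi,\qquad c_1,c_2\in\mathbb Q\cap(0,1).$$

By continuity of roots, there are an admissible quadruple and roots $\zeta_i$ of $D(\lambda_i,c_i,\cdot)$ with

$$\log|\zeta_1|>-2hp,\qquad \log|\zeta_2|>hp\sqrt\kappa/5.\tag{9}$$

**Step 2: the slow mode excites the growing mode.** Let

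$$Z=\{(\lambda,c,\zeta):(\lambda,c)\in O,\ D(\lambda,c,\zeta)=0\}.$$

This is an unramified cover of $O$, so it is a complex manifold with local coordinates $(\lambda,c)$. It is also an irreducible complex algebraic variety, and hence connected (Shafarevich, 2013, Chapter 7).

For $\xi=(\lambda,c,\zeta)\in Z$, let $\Pi(\xi)$ be the spectral projector of $A(\lambda,c)$ onto the generalized eigenspace of $\zeta$. It is holomorphic on $Z$. Write $A_i=A(\lambda_i,c_i)$ and $X_1=X(\lambda_1,c_1)$, and define

$$\Gamma_j(\xi_1,\xi_2)=o^\top A_2^j\,\Pi(\xi_2)\,\Pi(\xi_1)\,X_1.$$

Fix any $\xi\in Z$. Its coordinate $\zeta$ is a root of $V$ but not of $U$, so it is a pole of $Y$. The principal part of $Y$ at this pole is $t\mapsto o^\top(tI-A)^{-1}\Pi(\xi)X$. It is nonzero, so $\Gamma_j(\xi,\xi)\ne0$ for some $j\ge0$. Fix this $j$.

Since $Z\times Z$ is connected, $\Gamma_j$ does not vanish identically on any nonempty open subset. A holomorphic function that vanishes at all admissible quadruples near a given one vanishes on a neighborhood of it. We can therefore perturb the admissible quadruple so that (9) still holds and $\Gamma_j(\xi_1,\xi_2)\ne0$.

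Put $y_{m,l}=o^\top A_2^lA_1^mX_1$. For $k\ge1$ we have $\Pi(\xi_i)=q_{i,k}(A_i)A_i^k$, where the polynomial $q_{i,k}$ has degree less than $\nu$ and coefficients $O(k^\nu|\zeta_i|^{-k})$. To see this, take the Hermite interpolant on the spectrum of $A_i$ of the function that equals $t^{-k}$ near $\zeta_i$ and $0$ near the other eigenvalues.

Substituting these expressions into $\Gamma_j\ne0$ gives, for all $m,l\ge1$,

$$|\zeta_1|^m|\zeta_2|^l\le K_1(ml)^\nu\max_{0\le m',l'\le\nu+j}|y_{m+m',\,l+l'}|,\tag{10}$$

with $K_1$ independent of $m$ and $l$.

**Step 3: sparse networks bound $y_{m,l}$.** Fix a problem with stiff fraction $c_1$ that contains a set of nodes $\mathcal U$ with stiff fraction $c_2$. Such a problem exists for suitable large $n$. Let $P_{\mathcal U}\preceq P$ be the orthogonal projector onto vectors that are supported on $\mathcal U$ and have zero sum.

Use the matrix $\lambda_1P$ during initialization and the first $m$ periods. During the next $l$ periods, use

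$$W(k)=\alpha_kP+\beta_kP_{\mathcal U},\qquad(\alpha_k,\beta_k)\in\Omega,$$

and keep the last matrix afterwards. These matrices are weighted Laplacians between $P/\chi$ and $P$.

For large $m$, put $r=\lfloor(\rho pm-1)/2\rfloor$. Suppose all but at most $r$ of the pairs $(\alpha_k,\beta_k)$ coincide. Then there are at most $2r+1\le\rho pm$ changes, all after round $pm$, so the network is $\rho$-sparse. The output after $m+l$ periods at a fixed stiff node of $\mathcal U$ is therefore bounded by a constant $K_2$, independent of $m$, $l$ and the pairs.

By (F1), this output is affine in each pair. Evaluate it formally at $(\alpha_k,\beta_k)=(0,\lambda_2)$. The nodes of $\mathcal U$ then evolve on their own, with period matrix $A_2$, starting from $A_1^mX_1$. The value is therefore $y_{m,l}$, and Lemma 1 gives

$$|y_{m,l}|\le K_2\big(e^{64pl/\chi}+\chi^{-r/2}e^{80pl/\sqrt\chi}\big).\tag{11}$$

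**Step 4: comparison.** Take $l=\lceil20m/\sqrt\kappa\rceil$ and combine (9), (10) and (11). Take logarithms, divide by $pl$, and let $m\to\infty$. Since $m/l\to\sqrt\kappa/20$, we obtain

$$\frac{h\sqrt\kappa}{10}\le\max\Big\{\frac{64}\chi,\ \frac{80}{\sqrt\chi}-\frac{\rho\sqrt\kappa\log\chi}{80}\Big\}.$$

The right side is always at most $80/\sqrt\chi$. It equals $64/\chi$ when $\rho\ge6400/(\sqrt{\chi\kappa}\log\chi)$. Since $\gamma\le h$, both claims follow. ∎

## E. Proof of Lemma 3

We first record an energy inequality. Let $B$ be a matrix with $\|B\|\le1$ and range in $\mathcal L^\perp$. Consider the update

$$w=v+B^\top y,\qquad y^+=y-Bw,\qquad v^+=v+B^\top y^+.\tag{12}$$

Then $v^+=w-B^\top Bw$, so $\|v^+\|^2\le\|w\|^2-\|Bw\|^2$. Consequently,

$$\|y^+\|^2+\|v^+\|^2\le\|y\|^2-2\langle B^\top y,w\rangle+\|w\|^2=\|y\|^2+\|v\|^2-\|B^\top y\|^2.$$

The component of $y$ in $\mathcal L$ is unchanged, so

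$$\|Py^+\|^2+\|v^+\|^2\le\|Py\|^2+\|v\|^2.\tag{13}$$

Iteration (6) is (12) with $B=W(k)^{1/2}$ and $v=Bs$. So a round does not increase $\|Py\|^2+\langle s,W(k)s\rangle$. A change multiplies this quantity by at most $\chi$, since $W(k+1)\preceq\chi W(k)$.

At the end of the block, therefore, $\|Ps\|^2\le\chi^{j+1}\|Pu\|^2$. The component of $s/\ell$ in $\mathcal L$ equals that of $u$. Hence $C=PC$ and $(P-C)u=Ps/\ell$, which gives the norm bound. If $u\in\mathcal L$, then $y=u$ throughout and $Cu=0$, so $C=CP$. For $j=0$, the map $C$ is a polynomial in one symmetric matrix. ∎

## F. Proof of Lemma 4

Define the exact iterates by $z^{-1}=z^0=0$ and

$$u^j=z^j+b(z^j-z^{j-1}),\qquad z^{j+1}=P\,\mathcal T(u^j),\qquad \mathcal T(u)=u-\mu\nabla F^*(u).$$

This is the constant-momentum method of Nesterov (2004, §2.2) for $\Phi$ on $\mathcal L^\perp$. It satisfies

$$\Phi(z^j)\le(1-\kappa^{-1/2})^j\big(\Phi(0)+\|z^*\|^2/(2L)\big).$$

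By (2) and strong convexity,

$$\|z^j-z^*\|\le\sqrt2\,LR\,e^{-j/(2\sqrt\kappa)},\qquad\|z^j\|\le3LR.$$

The registers $z_j$ stay in $\mathcal L^\perp$. Since $C=CP$, one sweep gives

$$z_{j+1}^+-z^{j+1}=(P-C)(z_{j+1}-z^{j+1})+C\big(\mathcal T(u_j)-\mathcal T(u^j)\big).$$

The map $\mathcal T$ is $1$-Lipschitz. With $d_j=\|z_j-z^j\|$, it follows that

$$d_{j+1}^+\le\delta d_{j+1}+(1+\delta)(2d_j+d_{j-1}).$$

Let $\mathcal D=\max_j16^{-j}d_j$. Since $1+\delta\le5\delta$,

$$\mathcal D^+\le\Big(\delta+5\delta\big(\tfrac2{16}+\tfrac1{256}\big)\Big)\mathcal D\le2\delta\,\mathcal D.$$

Initially $\mathcal D\le LR/5$. At the end, therefore, $d_J\le16^J2^{-5J}LR/5=2^{-J}LR/5$. Hence

$$\|\nabla F^*(z_J)-x^*\|\le\frac{d_J+\|z^J-z^*\|}\mu\le2\kappa Re^{-J/(2\sqrt\kappa)}\le\varepsilon R.\qquad∎$$

## G. Proof of Theorem 3

Here $\tau=3/(35\sqrt\kappa)$ and $\eta^2=36\mu L/1225$. In a block without changes, Lemma 3 gives $\frac34P\preceq C\preceq\frac54P$, so (4) applies.

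Consider a block with $j\ge1$ changes, and put $\delta=\chi^{j/2}/4$. Mark with primes the result of a step from the same state with $P$ in place of $C$. By (4), $\Psi'\le\Psi$.

Let $w=P(m-\eta g)$. Then $Pm'=w/5$, so

$$\|w\|\le5\sqrt{\Psi/6},\qquad\eta\|Pg\|\le\|w\|+\|Pm\|\le\sqrt{6\Psi}.$$

The actual step satisfies

$$z^++Pm^+=z'+Pm',\qquad Pm^+=Pm'+\tfrac45(P-C)w,\qquad z_f^+=z_f'+\tfrac{4\mu}5(P-C)Pg.$$

Using (3), we obtain

$$\Psi^+\le2\Psi'+\tfrac{192}{25}\delta^2\|w\|^2+\tfrac{64}{25}\mu L\delta^2\|Pg\|^2\le(2+555\delta^2)\Psi\le36\chi^j\Psi\le(1-\tau)\chi^{4j}\Psi.$$

Multiply over all blocks and apply (5). This gives $\|x-x^*\|^2\le2\kappa\chi^{4M}e^{-\tau N/\ell}R^2$. Since $\ell\le4.5\sqrt\chi$, we have $\tau/\ell\ge1/(55\sqrt{\chi\kappa})$. The statement about the rate follows from $M\le\rho N$. ∎

## H. Proof of Theorem 4

By Lemma 3, after $t$ sweeps the product in Lemma 4 is at most $2^{-t}\chi^{M/2}$. So $5J+\lceil\frac M2\log_2\chi\rceil$ sweeps suffice. Each sweep takes $\ell\le4.5\sqrt\chi$ rounds. ∎

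## I. Proof of Theorem 5

Write $W(k)=B_kB_k^\top$, where $B_k$ has a column $\sqrt{w_{ij}(k)}(e_i-e_j)$ for each pair $i<j$. Put $q=\lceil M/J\rceil$, and assume first that $q\le\chi$. Let $t=\lceil\sqrt{\chi/q}\rceil$.

A *window* runs (12) with $B=B_k$ for $t$ rounds, starting from $y=u$ and $v=0$. With $s$ the sum of the $t$ new values of $y$, it returns

$$u'=\frac{y+(t/\chi)s}{1+t^2/\chi}.$$

Each round needs only one exchange. Node $i$ stores the sum $\pi_{ij}$ of the values $\sqrt{w_{ij}(k)}\,y_i^+$ over the earlier rounds of the window, so that $v_{ij}=\pi_{ij}-\pi_{ji}$. It sends $\pi_{ij}+\sqrt{w_{ij}(k)}\,y_i$ to each current neighbor $j$.

A window is linear, preserves the average and fixes $\mathcal L$. Inequality (13) holds even when $B_k$ varies, and $u'$ is a convex combination of values of $y$. So $\|Pu'\|\le\|Pu\|$ in every window.

In a window without changes, $v=B^\top s$. Then (13) gives $\|Py\|^2+\|Ps\|^2/\chi\le\|Pu\|^2$. By Cauchy–Schwarz,

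$$\|Pu'\|^2\le\frac{\|Pu\|^2}{1+t^2/\chi}\le\frac{\|Pu\|^2}{1+1/q}.$$

In each sweep, let $I-C$ be the composition of $5q$ consecutive windows. Then $C=PC=CP$ and $\|P-C\|\le1$. A sweep with at most $q$ changes has at least $4q$ unchanged windows, and so $\|P-C\|\le1/4$.

At most $J$ sweeps have more than $q$ changes. After $7J$ sweeps, the product in Lemma 4 is therefore at most $2^J2^{-6J}=2^{-5J}$. The number of rounds is

$$35Jqt\le70J\sqrt{q\chi}=O\big(\sqrt\chi S+\sqrt{\chi MS}\big).$$

If $q>\chi$, let $I-C$ instead be a product of $\lceil2\chi\rceil$ consecutive matrices $I-W(k)$. Then $\|P-C\|\le1/4$ in every sweep, so $5J$ sweeps suffice. They take $O(\chi S)$ rounds, which is $O(\sqrt{\chi MS})$ because $M>(\chi-1)J$. ∎
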